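# Characterizing the Aggregators That Markov Logic Networks Can Represent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which conditional distributions can be added to a Markov logic network (MLN), for all population sizes at once, without disturbing the distribution of the parents. Buchman and Poole (2015) showed that very few can when auxiliary variables are forbidden. We characterize those that can when auxiliary variables are allowed. A conditional distribution can be added exactly when it is proportional to a weighted #P function. A positive one can be added without quantifiers exactly when it can be added without hard constraints, and exactly when it is proportional to one plus a weighted #P function. The key step is an exact elimination of quantifiers from soft formulae that uses no negative factors. It follows that every directed model built from relational logistic regression is a marginal of an unquantified MLN.

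We also determine the cost for logistic regression. If its weights span a space of dimension $r$ over the rationals, the smallest MLN has $\Theta(n^{r+1})$ ground variables and soft factors on $n$ individuals, whereas the directed model has size $O(n)$. Finally, we give a simple aggregator that no MLN can add, even with weights that depend on $n$. Both lower bounds are unconditional.

## 1 Introduction

A Bayesian network becomes a Markov network when each conditional probability distribution (CPD) is read as a factor. For relational models this translation breaks down. A variable may have unboundedly many parents, and its CPD, called an aggregator, must then be expressed by one finite set of weighted formulae that works for every population size.

The difficulty is normalization. A Markov logic network (MLN) (Richardson and Domingos 2006) can easily give a new variable the right conditional probabilities. However, summing the variable out usually leaves a factor on its parents, so adding an unobserved effect changes the distribution of its causes.

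Buchman and Poole (2015) asked when this side effect can be avoided. For models without auxiliary variables their answer was almost entirely negative, and in particular it excluded logistic regression. With auxiliary variables, some aggregators were known to be representable using quantifiers and hard constraints (Natarajan et al. 2010). This left open which aggregators are representable at all, which of these constructs are needed, and how large a representation must be.

We prove four results.

1. Quantifiers can be eliminated exactly from all soft formulae, using auxiliary variables and nonnegative factors (Theorem 1).
2. The representable CPDs have an exact characterization. So do the positive CPDs that are representable without quantifiers, or without hard constraints, and these two classes coincide (Theorem 2). Both contain relational logistic regression (RLR).
3. Logistic regression on $d$ unary parents with generic weights requires an MLN whose grounding has size $n^{d+1}$, and this exponent is attained (Theorem 3). Hence no fixed polynomial bounds the cost of turning directed relational models into MLNs.
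4. Some side effects cannot be cancelled at any cost. A single formula with two logical variables already produces one (Theorem 4).

## 2 Background

We use one population $\{1,\dots,n\}$, with $n\ge1$. A **parametrized random variable (PRV)** is a Boolean predicate of any arity, including 0. A bold letter denotes a finite set of PRVs, and also an assignment to their ground variables. We write $|R|$ for the number of true ground variables of $R$, and $\mathbb I$ for the indicator function. Formulae are first-order, with equality and without constants or function symbols.

An MLN $\mathbb F$ is a finite set of **soft formulae** $\langle w,\varphi\rangle$, with $w\in\mathbb R$, and **hard constraints**. Let $N_\varphi$ be the number of tuples of individuals, not necessarily distinct, that satisfy $\varphi$. An assignment has weight
$$W_{\mathbb F}=\prod_{\langle w,\varphi\rangle\in\mathbb F}e^{wN_\varphi}$$
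if every hard constraint holds for all values of its free variables, and weight 0 otherwise. $\mathbb F$ is **unquantified** if none of its formulae contains a quantifier.

### 2.1 Dependent PRVs

A function of assignments is **exchangeable** if it is invariant under renaming individuals. A CPD $\mathrm P(\mathbf Y\mid\mathbf X)$ is always exchangeable and is defined for every $n$. It is **positive** if it is never 0. We write $f\propto f'$ when $f$ and $f'$ differ by a positive factor that depends *only on $n$*.

**Definition 1.** *Let $\mathbb F$ use the PRVs $\mathbf X$ and $\mathbf Y$ together with **auxiliary** PRVs $\mathbf H$, and let $Z_{\mathbb F}(\mathbf X,\mathbf Y)=\sum_{\mathbf H}W_{\mathbb F}(\mathbf X,\mathbf Y,\mathbf H)$. Then $\mathbb F$ **represents** $\mathrm P(\mathbf Y\mid \mathbf X)$ if $Z_{\mathbb F}\propto \mathrm P$.*

Suppose $\mathbb F$ is added to a positive MLN over $\mathbf X$. The distribution of $\mathbf X$ is unchanged exactly when $\sum_{\mathbf Y}Z_{\mathbb F}(\mathbf X,\mathbf Y)$ is a positive number $g(n)$ independent of $\mathbf X$. The CPD of $\mathbf Y$ is then $Z_{\mathbb F}/g(n)$. So Definition 1 says that $\mathbb F$ adds $\mathbf Y$ as *dependent PRVs*, in the sense of Buchman and Poole, with CPD $\mathrm P$.

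When $\mathbf X$ is empty, the definition says that $\mathrm P$ is a marginal of $\mathbb F$. Representations also compose. If each CPD of a directed model is represented, with disjoint auxiliary PRVs, then the model is a marginal of the union.

Two restrictions are immediate. Without hard constraints, only positive CPDs are representable. Without quantifiers, only **hereditary** CPDs are representable, meaning that an assignment of positive probability keeps positive probability when restricted to a nonempty subpopulation. This holds because unquantified constraints survive such restrictions.

### 2.2 Aggregators

The simplest aggregators have an unparametrized child $B$ and one parent $A(x)$. They have the form $\mathrm P(B\mid n_0,n_1)$, where $n_1=|A|$ and $n_0=n-n_1$. For example, $\mathrm P(B=1\mid n_0,n_1)$ is $1-\alpha^{n_1}$ for noisy OR and $n_1/n$ for the average. Adding a **leak** replaces $\mathrm P$ by $\epsilon+(1-2\epsilon)\mathrm P$ for a fixed $0<\epsilon<1/2$.

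An **RLR** (Kazemi et al. 2014) for a child $Y(\bar x)$ is given by weights $w_1,\dots,w_s$ and formulae $\varphi_i(\bar x,\bar y_i)$ over parents of any arity. Given the parents, the ground variables $Y(\bar x)$ are independent, with log-odds $\sum_i w_iN_i(\bar x)$. Here $N_i(\bar x)$ counts the tuples $\bar y_i$ that satisfy $\varphi_i(\bar x,\bar y_i)$.

**Table 1: Representability of Common Aggregators with Auxiliary PRVs.**

| Aggregator | Representable | Without quantifiers | Without hard constraints |
|---|---|---|---|
| AND, OR, XOR, majority, average | yes | no | no |
| At least $t\ge1$ ones | yes | no | no |
| At least a fraction $t\in(0,1)\cap\mathbb Q$ of ones | yes | no | no |
| Noisy AND, noisy OR ($0<\alpha<1$) | yes | no | no |
| Any of the above with a leak | yes | yes | yes |
| Logistic regression, RLR | yes | yes | yes |
| Hidden-unit aggregator (Section 7) | no | no | no |

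### 2.3 Literature on the Expressive Power of MLNs

Table 2 places our characterization next to earlier results on aggregators. Buchman and Poole (2015), extending Poole et al. (2012), proved that without auxiliary PRVs only *saturated* aggregators are representable. These ignore their parents' values once $n_0$ and $n_1$ both exceed a constant.

**Table 2: Earlier Results and Ours.** Here $f$ ranges over the counting functions of Definition 3.

| Result | Auxiliary variables | Quantifiers | Hard constraints | What is representable |
|---|---|---|---|---|
| Buchman and Poole, Thm 2 | none | no | yes | no dependence on the parents |
| Buchman and Poole, Thm 4 | none | yes | yes | only saturated aggregators |
| Natarajan et al. | $\Theta(n)$ | yes | yes | some aggregators |
| Theorem 2(1) | any | yes | yes | exactly $\mathrm P\propto f$ |
| Theorem 2(2) | any | no | yes | among positive CPDs, exactly $\mathrm P\propto1+f$ |
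| Theorem 2(2) | any | yes | no | exactly $\mathrm P\propto1+f$ |

Koponen (2025) showed that unquantified MLNs and lifted Bayesian networks over the same PRVs are incomparable. Kuželka (2020) obtained full expressivity for count distributions on a fixed population, using vectors of complex weights whose length grows with the population.

Van den Broeck, Meert, and Darwiche (2014) eliminate quantifiers from weighted model counting exactly, but they use a factor of $-1$, so the result is not a probabilistic model. Jaeger (2015) uses nonnegative factors and enforces existential quantifiers approximately. Our elimination is both exact and nonnegative.

Saluja, Subrahmanyam, and Thakur (1995) proved that counting the models of first-order formulae on ordered structures captures #P, and that universal formulae capture strictly less. Cozman (2016) proved a related theorem for directed models. Part (1) of Theorem 2 is a fairly direct application of the theorem of Saluja et al. The new techniques are in Theorem 1, part (2) of Theorem 2, and Theorems 3 and 4.

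## 3 Definable Functions: A Normal Form

It is convenient to work with unnormalized functions.

**Definition 2.** *A function $f(\mathbf V)$ is **definable** if $f(\mathbf V)=\sum_{\mathbf H}W_{\mathbb F}(\mathbf V,\mathbf H)$ for some $\mathbb F$. It is **soft-definable** if $\mathbb F$ can be chosen without hard constraints. It is **order-definable** if there is an unquantified $\mathbb F$, with an extra binary PRV $<$, such that $f(\mathbf V)=\sum_{\mathbf H}W_{\mathbb F}(\mathbf V,<,\mathbf H)$ whenever $<$ is a linear order.*

The axioms of a linear order are unquantified hard constraints. Hence, if $f$ is order-definable, then $n!\,f$ is defined by an unquantified MLN in which $<$ is auxiliary.

**Lemma 1.** *Each of the three classes contains $c^{n^k}$ for all real $c>0$ and integers $k\ge0$. Each is closed under products, sums, summing out a PRV, and $f\mapsto f^{n^k}$.*

*Proof.* Let $\mathit{true}_k$ be $z_1=z_1\wedge\dots\wedge z_k=z_k$, with fresh variables. The formula $\langle\ln c,\mathit{true}_k\rangle$ defines $c^{n^k}$.

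For a product, take the union of two MLNs with disjoint auxiliary PRVs. To sum out a PRV, declare it auxiliary. For $f^{n^k}$, give every auxiliary PRV the extra arguments $z_1,\dots,z_k$, and conjoin $\mathit{true}_k$ to every soft formula. This creates $n^k$ independent copies. The order $<$, if present, is always shared.

For a sum, take $\mathbb F_1$ and $\mathbb F_2$ with disjoint auxiliary PRVs $\mathbf H_1$ and $\mathbf H_2$, and add an unparametrized auxiliary PRV $S$. In $\mathbb F_1$, replace each soft $\varphi$ by $S\wedge\varphi$ and each hard $\varphi$ by $S\to\varphi$. Do the same in $\mathbb F_2$ with $\neg S$. When $S$ is true, each $k$-ary PRV in $\mathbf H_2$ is unconstrained and contributes a factor $2^{n^k}$. Cancel this factor with $\langle-\ln2,S\wedge\mathit{true}_k\rangle$, and treat $\mathbf H_1$ symmetrically. □

The next lemma uses the standard device of naming subformulae.

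**Lemma 2.** *Every definable function can be written as*
$$f(\mathbf V)=\sum_{\mathbf H}\mathbb I_{\Phi(\mathbf V,\mathbf H)}\prod_{R\in\mathbf H}\theta_R^{|R|},\tag{1}$$
*where every $\theta_R>0$ and $\Phi=\forall\bar x\exists\bar y\,\psi$ with $\psi$ unquantified.*

*Proof.* For every subformula $\gamma(\bar x)$ in $\mathbb F$, add an auxiliary PRV $R_\gamma(\bar x)$. Add an axiom defining it from $\gamma$ itself if $\gamma$ is atomic, and from the PRVs of the immediate subformulae otherwise. An example is $\forall\bar x\,\big(R_{\exists y\gamma}(\bar x)\leftrightarrow\exists y\,R_\gamma(\bar x,y)\big)$.

The axioms determine the new PRVs uniquely, so replacing each formula $\varphi$ of $\mathbb F$ by the atom $R_\varphi$ preserves $f$. The soft formulae now give the product in (1). Every axiom and hard constraint is equivalent to a $\forall^*\exists^*$ sentence, and so is their conjunction. □

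## 4 Eliminating Quantifiers

A quantified formula creates factors over unboundedly many ground variables. If the formula is soft, these factors can be decomposed exactly into nonnegative factors of bounded size.

**Theorem 1.** *Let $\mathbb F$ be an MLN whose hard constraints are unquantified. There is an unquantified MLN $\mathbb F'$, with additional PRVs $\mathbf H'$, such that for every population size and every assignment,*
$$\sum_{\mathbf H'}W_{\mathbb F'}=n!\,W_{\mathbb F}.$$

The assumption on hard constraints cannot be dropped, because the constraint $\exists x\,A(x)$ is not hereditary. The proof is completed in Section 4.2.

### 4.1 Alternating Signs from Positive Weights

Suppose a sentence has $m$ counterexamples. Van den Broeck, Meert, and Darwiche (2014) test whether $m=0$ by summing $(-1)^{|D|}$ over all sets $D$ of counterexamples. We keep their set $D$, but we obtain the alternating sign from a recurrence that has positive coefficients and the characteristic root $-1$.

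**Lemma 3.** *Let $\Phi=\forall\bar x\exists\bar y\,\psi(\bar x,\bar y)$ with $\psi$ unquantified. Then $\theta^{\mathbb I_\Phi}$ is order-definable for every $\theta>1$.*

*Proof.* By adding dummy variables we may assume that $\bar x$ and $\bar y$ are nonempty. There are $q=n^{|\bar x|}$ tuples $\bar x$. Call one *bad* if no $\bar y$ satisfies $\psi(\bar x,\bar y)$, and let $m$ be the number of bad tuples. Order tuples lexicographically, which requires no quantifiers.

Introduce auxiliary PRVs $D(\bar x)$ and $M(\bar x,\bar x')$, the soft formula $\langle\ln2,M(\bar x,\bar x')\rangle$, and the hard constraints
$$\begin{aligned}
&D(\bar x)\to\neg\psi(\bar x,\bar y),\\
&M(\bar x,\bar x')\to D(\bar x)\wedge D(\bar x')\wedge\bar x<\bar x',\\
&M(\bar x,\bar x')\wedge D(\bar z)\to\neg(\bar x<\bar z<\bar x'),\\
&\neg\big(M(\bar x,\bar x')\wedge M(\bar x',\bar z)\big).
\end{aligned}$$
These say that $D$ is a set of bad tuples, and that $M$ is a matching in the path that joins consecutive members of $D$. Each edge of $M$ has weight 2.

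Let $J_k$ be the total weight of these matchings when $|D|=k$. Then $J_0=J_1=1$ and $J_k=J_{k-1}+2J_{k-2}$, so $J_k=(2^{k+1}+(-1)^k)/3$. Summing out $D$ and $M$ gives
$$\sum_{k=0}^m\binom mk J_k=\frac{2\cdot3^m+\mathbb I_{m=0}}3=3^{m-1}(2+\mathbb I_\Phi).\tag{2}$$

To cancel $3^m$, introduce auxiliary PRVs $C_1(\bar x,\bar y)$ and $C_2(\bar x,\bar y)$, with the following hard constraints for $i=1,2$:
$$\begin{aligned}
&C_i(\bar x,\bar y)\to\psi(\bar x,\bar y),\\
&C_i(\bar x,\bar y)\wedge\psi(\bar x,\bar y')\to C_i(\bar x,\bar y'),\\
&\neg\big(C_1(\bar x,\bar y)\wedge C_2(\bar x,\bar y)\big).
\end{aligned}$$
For each $\bar x$, the set $C_i(\bar x,\cdot)$ is either empty or the set of all witnesses for $\bar x$, and the two sets are disjoint. There is one choice if $\bar x$ is bad, and there are three otherwise. Summing out $C_1$ and $C_2$ therefore gives $3^{q-m}$.

The product of this with (2) is $3^{q-1}(2+\mathbb I_\Phi)$. By Lemma 1, $2+\mathbb I_\Phi$ is order-definable.

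Finally, choose $j$ with $(3/2)^j>\theta$, and put $\beta=(\theta-1)/(3^j-2^j)$. Then $0<\beta2^j<1$ and
$$\theta^{\mathbb I_\Phi}=(1-\beta2^j)+\beta(2+\mathbb I_\Phi)^j,$$
which is order-definable by Lemma 1. □

### 4.2 Proofs

The next lemma shows that adding 1 to a function makes either quantifiers or hard constraints unnecessary.

**Lemma 4.** *If $f$ is definable, then $1+f$ is both soft-definable and order-definable.*

*Proof.* Write $f$ as in (1), and let $\mathcal C$ be either class. For every $\theta>1$ we have $\theta^{\mathbb I_\Phi}\in\mathcal C$, by the soft formula $\langle\ln\theta,\Phi\rangle$ in one case and by Lemma 3 in the other. Put
$$W(\mathbf H)=\prod_{R\in\mathbf H}\theta_R^{|R|},\qquad T=\sum_{\mathbf H}W(\mathbf H)=\prod_{R\in\mathbf H}(1+\theta_R)^{n^{\mathrm{arity}(R)}}.$$
The function $(2T)^{\mathbb I_\Phi}$ is a product of functions $(\theta^{\mathbb I_\Phi})^{n^k}$ with $\theta>1$, so it lies in $\mathcal C$. Hence so does
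$$(2T)^{\mathbb I_\Phi}+2^{\mathbb I_\Phi}=2+2T\,\mathbb I_\Phi.$$
Both $W(\mathbf H)$ and $1/(2T)$ lie in $\mathcal C$. Multiplying by them and summing out $\mathbf H$ gives
$$\sum_{\mathbf H}\frac{W(\mathbf H)}{2T}\,(2+2T\,\mathbb I_\Phi)=1+f.\qquad\square$$

*Proof of Theorem 1.* By closure under products, it suffices to show that $e^{wN_\varphi}$ is order-definable for every soft formula $\langle w,\varphi(\bar x)\rangle$ with $w\ne0$.

If $w>0$, then $e^{wN_\varphi}-1$ is definable. To define it, use an auxiliary PRV $S(\bar x)$, the hard constraints $S(\bar x)\to\varphi(\bar x)$ and $\exists\bar x\,S(\bar x)$, and the soft formula $\langle\ln(e^w-1),S(\bar x)\rangle$. Now apply Lemma 4.

If $w<0$, use $e^{wN_\varphi}=e^{wn^{|\bar x|}}e^{-wN_{\neg\varphi}}$. □

## 5 The Representable Aggregators

MLN weights are arbitrary reals, so we use a weighted form of #P.

**Definition 3.** *A **counting function** is specified by positive reals $\theta_1,\dots,\theta_s$ and a nondeterministic Turing machine. The machine reads $n$ in unary and an assignment $\mathbf V$, and it runs in time polynomial in $n$. On each accepting path it outputs a list of indices $i_1,\dots,i_\ell$, and the path has weight $\theta_{i_1}\cdots\theta_{i_\ell}$. The function's value is the total weight of the accepting paths.*

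For $s=0$ this is #P, which contains every polynomial-time function with nonnegative integer values. Counting functions are closed under sums, and under uniform products of polynomially many factors.

**Theorem 2.** *Let $\mathrm P(\mathbf Y\mid\mathbf X)$ be a CPD over PRVs of any arities.*

***(1)*** *$\mathrm P$ is representable if and only if $\mathrm P\propto f$ for a counting function $f$.*

***(2)*** *If $\mathrm P$ is positive, the following are equivalent:*

- *(a) $\mathrm P$ is representable without quantifiers.*
- *(b) $\mathrm P$ is representable without hard constraints.*
- *(c) $\mathrm P\propto1+f$ for a counting function $f$.*

**Corollary 1.** *Every RLR, with arbitrary real weights, is representable without quantifiers, and also without hard constraints. Hence every directed model whose PRVs form an acyclic graph and whose CPDs are RLRs is a marginal of one unquantified MLN, for all population sizes.*

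For efficiently computable aggregators with one unary parent, the only obstacles are the two noted in Section 2.1.

**Corollary 2.** *Let $\mathrm P(B\mid n_0,n_1)$ be rational-valued and computable, as a fraction, in time polynomial in $n$. Then $\mathrm P$ is representable. It is representable without hard constraints if and only if it is positive, and without quantifiers if and only if it is hereditary.*

**Example 1.** *For each aggregator in the first four rows of Table 1, $2n\mathrm P$ is a counting function. For the noisy ones, use $1-\alpha^k=\sum_{i<k}(1-\alpha)\alpha^i$. So all are representable. None is hereditary, because in each case some population of size one rules out a value of $B$ that becomes possible when individuals are added. After adding a leak, the CPD is proportional to*
$$1+(2n-1)+\frac{1-2\epsilon}{\epsilon}\,2n\mathrm P,$$
*so Theorem 2(2) applies.*

### 5.1 From Machines to Formulae and Back

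We use the following theorem of Saluja, Subrahmanyam, and Thakur (1995). For every #P function $f(\mathbf V)$, there is a first-order sentence $\Phi(\mathbf V,<,\mathbf H)$ such that exactly $f(\mathbf V)$ assignments $\mathbf H$ satisfy $\Phi$ when $<$ is the natural order. (The free individual variables in their statement can be coded as singleton relations, and unparametrized PRVs as constant unary relations.)

**Lemma 5.** *Every definable function is a counting function. If $f$ is an exchangeable counting function, then $n!\,f$ is definable, and $n!\,(1+f)$ is both soft-definable and order-definable.*

*Proof.* For the first claim, guess $\mathbf H$, check the hard constraints, and output one index for each satisfied grounding of a soft formula.

For the second, choose $k$ so that $kn^k$ bounds the running time. For each index $i$, introduce a block $\mathbf E_i$ of $k$ PRVs of arity $k$, read as a string of $kn^k$ bits. Let $f'(\mathbf V,\mathbf E)$ count the accepting paths on $\mathbf V$ with the following property: for each $i$, the string $\mathbf E_i$ consists of as many ones as the path has outputs $i$, followed by zeros. Then $f'$ is in #P, and
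$$f(\mathbf V)=\sum_{\mathbf E}f'(\mathbf V,\mathbf E)\prod_i\theta_i^{|\mathbf E_i|}.$$

Take the sentence for $f'$ and the linear order axioms as hard constraints, and give each PRV in $\mathbf E_i$ the weight $\ln\theta_i$. Each of the $n!$ orders contributes the value of $f$ on a renaming of $\mathbf V$, which equals $f(\mathbf V)$. So $n!\,f$ is definable.

The function $n!-1$ is also definable, by constraining a binary PRV to be a permutation other than the identity. Apply Lemma 4 to $n!\,f+(n!-1)$. □

For the converse direction we must subtract 1 from a counting function. This is possible when one accepting path is known.

**Lemma 6.** *Let $G$ be a counting function for which an accepting path can be computed from every input in polynomial time. Then $G\propto1+f$ for a counting function $f$.*

*Proof.* Pad all output lists to the same polynomial length $p(n)$, using a new constant $\theta_0=1$. Multiply all the constants by a number $c$ large enough that each becomes $1+\eta_i$ with $\eta_i>0$. This multiplies $G$ by $c^{p(n)}$.

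Now let the machine check whether it has followed the computed path. If it has, it guesses a nonempty set of positions in its list and outputs the constants $\eta_i$ for those positions instead. This lowers the total weight by exactly 1. □

For a positive unquantified MLN, Ramsey theory supplies such a path. The argument is the usual construction of a canonical function (see Bodirsky and Pinsker 2011).

**Lemma 7.** *Let $\mathbb F$ be unquantified, and suppose that $\sum_{\mathbf H}W_{\mathbb F}(\mathbf V,\mathbf H)>0$ for all $n$ and $\mathbf V$. Then an $\mathbf H$ that satisfies the hard constraints can be computed from $\mathbf V$ in polynomial time.*

*Proof.* Fix the values of the unparametrized PRVs in $\mathbf V$; there are finitely many cases. A *structure* is a finite linearly ordered set with an assignment to the other PRVs of $\mathbf V$.

We use the theorem of Abramson and Harrington (1978) and Nešetřil and Rödl (1983). For all structures $\mathcal A,\mathcal B$ and every finite number of colours, there is a structure $\mathcal S$ with the following property. However the induced copies of $\mathcal A$ in $\mathcal S$ are coloured, some induced copy of $\mathcal B$ has all its copies of $\mathcal A$ in one colour. By iteration, this holds for any finite list of structures $\mathcal A$ simultaneously.

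Let $k\ge1$ bound all arities and the number of variables in each formula. Let the list consist of all structures with at most $k$ elements, and let $\mathcal B$ contain a copy of each. By assumption, some $\mathbf H$ on $\mathcal S$ satisfies the hard constraints. Colour each subset of at most $k$ elements by the restriction of $\mathbf H$ to it, naming its elements by rank. We obtain a copy $\mathcal B'$ of $\mathcal B$ in which this restriction depends only on the isomorphism type of the subset.

Given any input $\mathbf V$, order its individuals naturally. To set an auxiliary ground variable $R(\bar x)$, take the structure induced on the entries of $\bar x$, and copy the corresponding value from an isomorphic subset of $\mathcal B'$. Unparametrized auxiliary PRVs keep their values from $\mathcal S$. Each step is a lookup in a fixed finite table.

Every set of at most $k$ individuals is isomorphic to a subset of $\mathcal B'$, and by construction the isomorphism also preserves $\mathbf H$. Hence every grounding of every hard constraint holds. □

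### 5.2 Proofs

*Proof of Theorem 2.* A function proportional to $\mathrm P$ is exchangeable, so Lemma 5 gives part (1) and the implication (c)⇒(b). Theorem 1 gives (b)⇒(a).

For (a)⇒(c), note that $Z_{\mathbb F}$ is a positive counting function whose accepting paths are the assignments $\mathbf H$ that satisfy the hard constraints. Apply Lemma 7 and then Lemma 6. □

*Proof of Corollary 1.* Put $\lambda_i=e^{w_i}$ and $\lambda^j=\prod_i\lambda_i^{j_i}$. For a suitable $k$, every count vector $N(\bar x)=(N_i(\bar x))_i$ lies in $J=\{0,\dots,n^k\}^s$. Define
$$G(\mathbf X,Y)=\prod_{\bar x}\Big(\lambda^{Y(\bar x)N(\bar x)}\prod_{j\in J\setminus\{N(\bar x)\}}(1+\lambda^j)\Big).$$
This equals $\mathrm P(Y\mid\mathbf X)\prod_{\bar x}\prod_{j\in J}(1+\lambda^j)$, so $G\propto\mathrm P$.

A machine computes $G$ by choosing one term from each factor $1+\lambda^j$, and always choosing 1 gives an accepting path. Apply Lemma 6 and Theorem 2(2). The last claim follows because representations compose. □

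*Proof of Corollary 2.* Let $L(n)$ be the product of the denominators of the $n+1$ probabilities $\mathrm P(B=1\mid n_0,n_1)$ for population size $n$. Then $f=L\mathrm P$ is an integer-valued polynomial-time function, so $\mathrm P$ is representable.

Lemma 5, applied to $\max(f-1,0)$, shows that $n!\max(f,1)$ is soft-definable and order-definable. If $\mathrm P$ is positive, then $\max(f,1)=f$.

Suppose $\mathrm P$ is hereditary. For each $b$, the pairs $(n_0,n_1)$ with $\mathrm P(b\mid n_0,n_1)=0$ form an upward closed subset of $\mathbb N^2$, which has finitely many minimal elements. For each minimal pair, add an unquantified constraint that forbids $B=b$ together with $n_0$ distinct individuals falsifying $A$ and $n_1$ distinct individuals satisfying it. These constraints turn $\max(f,1)$ into $f$.

The necessity of both conditions was noted in Section 2.1. □

## 6 The Cost of Logistic Regression

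The proof of Corollary 1 clears denominators by multiplying together every normalizer that could occur. We now show that for logistic regression an expense of this kind is unavoidable.

**Definition 4.** *The **degree** of $\mathbb F$ is the maximum of the arities of its auxiliary PRVs and the numbers of free variables in its soft formulae.*

An MLN of degree $D$ has $\Theta(n^D)$ auxiliary ground variables and soft ground factors in total. Hard constraints and quantified variables are not counted, which only strengthens the lower bound.

**Theorem 3.** *Let $A_1,\dots,A_d$ be unary PRVs, and let $B$ have log-odds*
$$w+w'n+w_1|A_1|+\dots+w_d|A_d|.$$
*Suppose that $w_1,\dots,w_d$ span a space of dimension $r\ge1$ over $\mathbb Q$. Then the smallest degree of a representation is exactly $r+1$. It is attained by an unquantified MLN whose only hard constraints are the axioms of a linear order.*

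We have $r=d$ for almost all weights, and also when the $w_i$ are logarithms of distinct primes. So any translation that fixes its formulae in advance, and adjusts only the weights, has degree at least $d+1$.

The bound also applies to translations of whole models. If the ground variables of the $A_i$ are independent fair coins, then an MLN has the resulting directed model as a marginal exactly when it represents the aggregator.

### 6.1 The Construction

The idea is to add one unobserved copy of $B$ for every count that did not occur.

**Example 2.** *For log-odds $w+w_1|A|$, use a linear order $<$, an auxiliary PRV $G(x)$, and the formulae*
$$\begin{gathered}
\langle w,B\rangle,\qquad\langle w_1,B\wedge A(y)\rangle,\qquad\langle w,G(x)\rangle,\\
\langle w_1,\;G(x)\wedge A(x)\wedge A(y)\wedge y<x\rangle,\\
\langle w_1,\;G(x)\wedge\neg A(x)\wedge(A(y)\vee y\le x)\rangle.
\end{gathered}$$
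*The variables $G(x)$ with $A(x)$ true see the counts $0,\dots,|A|-1$. The variable $B$ sees $|A|$, and the remaining $G(x)$ see $|A|+1,\dots,n$. Summing out $B$, $G$ and $<$ gives $n!\prod_{j=0}^n(1+e^{w+w_1j})$, which does not depend on $A$.*

*Proof of the upper bound in Theorem 3.* The additive group generated by the $w_i$ has a basis $\omega_1,\dots,\omega_r$. Expand each $w_i$ in this basis, and remove negative coefficients using $-|A_i|=|\neg A_i|-n$. The log-odds become
$$w+w''n+\sum_{s=1}^r\omega_s|D_s|,\qquad D_s=\{(t,x)\in U_s:\alpha_{s,t}(x)\}.$$
Here $U_s=T_s\times\{1,\dots,n\}$ for a fixed finite ordered set $T_s$, and each $\alpha_{s,t}$ is a literal $A_i$ or $\neg A_i$.

Order $U_s$ lexicographically. For $p\in U_s\cup\{*\}$, define
$$D_s^p=\begin{cases}\{q\in D_s:q<p\}&\text{if }p\in D_s,\\ D_s&\text{if }p=*,\\ D_s\cup\{q\in U_s:q\le p\}&\text{if }p\in U_s\setminus D_s.\end{cases}$$
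The map $p\mapsto|D_s^p|$ is a bijection onto $\{0,\dots,|U_s|\}$.

For each tuple $\bar p=(p_1,\dots,p_r)$, take a Boolean variable $B_{\bar p}$, with $B_{(*,\dots,*)}=B$. Give it the factor
$$\exp\Big(B_{\bar p}\cdot\big(w+w''n+\textstyle\sum_s\omega_s|D_s^{p_s}|\big)\Big).$$
These variables are the groundings of finitely many PRVs of arity at most $r$. Membership of $(t,y)$ in $D_s^{p_s}$ is an unquantified condition. So the factors are given by unquantified soft formulae with one further variable, $y$.

Given the parents and the order, the variables $B_{\bar p}$ are independent, and $B$ has the required odds. By the bijections, their total weight is
$$\prod_j\big(1+e^{w+w''n+\omega\cdot j}\big),\qquad j\in\textstyle\prod_s\{0,\dots,|U_s|\},$$
which depends only on $n$. □

### 6.2 Common Denominators

The lower bound is easiest to see when all factors are rational. An MLN of degree $D$ then gives all the conditional probabilities a common denominator with $O(n^D)$ digits, while logistic regression needs $\Omega(n^{r+1})$ digits. To handle real weights, we measure size by heights.

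We recall the facts needed (Bombieri and Gubler 2006, Chapter 1). Let $K$ be a number field, or a finite extension of a rational function field $k(t)$ of characteristic 0. Then $K$ has absolute values $|\cdot|_v$ with multiplicities $\mu_v>0$ such that each $x\ne0$ has $|x|_v=1$ for all but finitely many $v$, and
$$\sum_v\mu_v\ln|x|_v=0.\tag{3}$$
The archimedean absolute values obey the triangle inequality and have total multiplicity at most 1. The others obey $|x+y|_v\le\max(|x|_v,|y|_v)$.

Write $\ln^+z=\ln\max(1,z)$. The **height** $h(x)=\sum_v\mu_v\ln^+|x|_v$ satisfies
$$h(xy)\le h(x)+h(y),\qquad h(x^i)=|i|\,h(x),\qquad|h(1\pm x)-h(x)|\le\ln2.$$
In a number field, $h(x)>0$ unless $x$ is 0 or a root of unity. In the function field case, $h(t)>0$.

**Lemma 8.** *Let $\lambda_1,\dots,\lambda_r\in K^\times$ be multiplicatively independent, with $h(\lambda_1)>0$. There is a $\kappa>0$ such that the following holds for all large $m$. If $J=\{0,\dots,m-1\}^r$, $c\in K^\times$, and $1+c\lambda^j\ne0$ for all $j\in J$, then*
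$$\sum_v\mu_v\max_{j\in J}\ \ln^+\Big|\frac1{1+c\lambda^j}\Big|_v\ \ge\ \kappa\,m^{r+1}.$$

Over $\mathbb Q$, the idea is that a prime dividing many of the numbers $1+c\lambda^j$ must divide $1-\lambda^\delta$ for a short vector $\delta$, and few primes do. This way of counting primes goes back to Matthews (1982) and Gupta and Murty (1984).

*Proof.* Put $u_j=c\lambda^j$ and $a_v(j)=\ln^+|1/(1+u_j)|_v$. All constants below depend only on $K$ and the $\lambda_i$.

**The total is large.** We have $\sum_v\mu_va_v(j)=h(1+u_j)\ge h(u_j)-\ln2$. Let $b=\lfloor m/2\rfloor$, and pair each $j$ that has $j_1<b$ with $j'=j+(b,0,\dots,0)$. This gives $bm^{r-1}$ disjoint pairs, each with
$$h(u_j)+h(u_{j'})\ge h(u_{j'}/u_j)=b\,h(\lambda_1).$$
So for large $m$, with $\kappa_1=h(\lambda_1)/5$,
$$\sum_{j\in J}\sum_v\mu_va_v(j)\ge\kappa_1m^{r+1}.\tag{4}$$

**A bound for two indices.** Put $\varepsilon_v=\ln4$ if $v$ is archimedean, and $\varepsilon_v=0$ otherwise. We claim that for $j\ne j'$ and $\delta=j-j'$,
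$$\min\big(a_v(j),a_v(j')\big)\le\varepsilon_v+\ln^+\Big|\frac1{1-\lambda^\delta}\Big|_v.\tag{5}$$
Note that $\lambda^\delta\ne1$ by independence, and that $1-\lambda^\delta=(u_{j'}-u_j)/u_{j'}$.

Let $a$ be the minimum in (5). We may assume $a>\varepsilon_v$, so that $|1+u_j|_v$ and $|1+u_{j'}|_v$ are at most $e^{-a}$. In the archimedean case, $|u_{j'}-u_j|_v\le2e^{-a}$ and $|u_{j'}|_v\ge1/2$. In the other case, $|u_{j'}-u_j|_v\le e^{-a}$ and $|u_{j'}|_v=1$. In both cases $|1-\lambda^\delta|_v\le e^{\varepsilon_v-a}$, which proves (5).

**The largest terms dominate.** For each $v$, sort the numbers $a_v(j)$ as $a_v^{(1)}\ge a_v^{(2)}\ge\cdots$, and put $S_i=\sum_v\mu_va_v^{(i)}$. We must bound $S_1$ from below.

Let $1\le s<m$ and $s^r<i\le m^r$. Divide $J$ into $s^r$ boxes of side at most $m/s$. Among the $i$ indices with the largest values of $a_v$, two lie in the same box. By (5),
$$a_v^{(i)}\le\varepsilon_v+\sum_{0<\|\delta\|_\infty\le m/s}\ln^+\Big|\frac1{1-\lambda^\delta}\Big|_v.$$
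Sum over $v$, and use $h(1-\lambda^\delta)\le\ln2+\|\delta\|_\infty\sum_\ell h(\lambda_\ell)$. This gives $S_i\le C(m/s)^{r+1}$ for a constant $C$.

At most $2^rs^{r-1}$ values of $i$ satisfy $s^r<i\le(s+1)^r$. Hence, for every integer $s_0\ge1$,
$$\sum_{i>s_0^r}S_i\le2^rCm^{r+1}\sum_{s\ge s_0}s^{-2}\le\frac{2^{r+1}C}{s_0}\,m^{r+1}.$$
Fix $s_0$ so that this is at most $\kappa_1m^{r+1}/2$. The left side of (4) is $\sum_iS_i$, and $S_i\le S_1$ for all $i$. Therefore $s_0^rS_1\ge\kappa_1m^{r+1}/2$. □

### 6.3 Proof of the Lower Bound

Let $\mathbb F$ be a representation of degree $D$, and let $\theta_1,\dots,\theta_s$ be the exponentials of its soft weights. Renumber the parents so that $w_1,\dots,w_r$ are linearly independent over $\mathbb Q$. Then the numbers $\lambda_i=e^{w_i}$, for $i\le r$, are multiplicatively independent.

For $j\in\{0,\dots,n-1\}^r$, choose parent values with $|A_i|=j_i$ for $i\le r$ and $|A_i|=0$ for $i>r$. Let $Z_{j,b}$ be the value of $Z_{\mathbb F}$ on these parent values and $B=b$. It is a nonzero polynomial in the $\theta_i$ with nonnegative integer coefficients. For all $n$ and $j$,
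$$Z_{j,0}+Z_{j,1}=Z_{0,0}+Z_{0,1},\qquad Z_{j,1}Z_{0,0}=\lambda^jZ_{j,0}Z_{0,1}.\tag{6}$$

**Choosing the field.** Suppose some $\lambda_i$ is transcendental, and renumber so that it is $\lambda_1$. Let $K=\mathbb Q(\theta,\lambda)$, and extend $\lambda_1$ to a transcendence basis $\lambda_1,t_2,\dots,t_q$ of $K$. Then $K$ is a finite extension of $k(\lambda_1)$, where $k=\mathbb Q(t_2,\dots,t_q)$, and $h(\lambda_1)>0$.

Otherwise, (6) is a system of polynomial equations in $\theta$ with real algebraic coefficients. By Hilbert's basis theorem it is equivalent to a finite subsystem. It has a positive real solution. The real algebraic numbers form a real closed field, so by Tarski's transfer principle it also has a positive algebraic solution. Replace $\theta$ by that solution, and let $K$ be the number field $\mathbb Q(\theta,\lambda)$. Since $\lambda_1$ is positive and different from 1, again $h(\lambda_1)>0$.

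**Comparing sizes.** In both cases all $Z_{j,b}$ are positive elements of $K$. Put $g=Z_{0,0}+Z_{0,1}$ and $c=Z_{0,1}/Z_{0,0}$. By (6),
$$\frac1{1+c\lambda^j}=\frac{Z_{j,0}}g.$$

Each of $g$ and the $Z_{j,0}$ is a sum of at most $e^{Cn^D}$ monomials in $\theta$, where $C$ depends only on $\mathbb F$. Every exponent in these monomials lies between 0 and $n^D$. So each of these numbers has $v$-absolute value at most $e^{\beta_vn^D}$, where
$$\beta_v=C\,\mathbb I_{v\text{ archimedean}}+\sum_i\ln^+|\theta_i|_v.$$
It follows that
$$\max_j\ln^+|Z_{j,0}/g|_v=\ln\max\big(|g|_v,\max_j|Z_{j,0}|_v\big)-\ln|g|_v\le\beta_vn^D-\ln|g|_v.$$

Sum over $v$ with multiplicities $\mu_v$. The terms $\ln|g|_v$ cancel by (3), and Lemma 8 with $m=n$ gives
$$\kappa\,n^{r+1}\le\Big(C+\sum_ih(\theta_i)\Big)n^D$$
for all large $n$. Hence $D\ge r+1$, which completes the proof of Theorem 3. □

## 7 An Aggregator That No MLN Represents

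Consider a binary parent $E(x,y)$, a hidden PRV $H(x)$, and the single formula
$$\langle\ln2,\;B\wedge H(x)\wedge E(x,y)\rangle.$$
Let $d_x$ be the number of $y$ with $E(x,y)$. Summing out $H$ gives the **hidden-unit aggregator**
$$\frac{\mathrm P(B=1\mid E)}{\mathrm P(B=0\mid E)}=\prod_x\frac{1+2^{d_x}}2.\tag{7}$$
This is also a graph classifier with one message-passing layer, a softplus activation and a sum readout.

The formula has side effects on $E$, and we show that nothing can cancel them. The result extends to **adaptive MLNs** (Jain, Barthels, and Beetz 2010), whose formulae are fixed but whose weights may depend on $n$. Buchman and Poole (2015) left the power of these models open.

**Theorem 4.** *No MLN represents the aggregator (7), even if its weights are arbitrary real functions of $n$.*

*Proof.* Suppose that $\mathbb F$ represents it, with degree $D$ and $s$ soft formulae. Fix $n$. The probability
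$$p(E)=\mathrm P(B=0\mid E)=\frac{2^n}{2^n+\prod_x(1+2^{d_x})}$$
is rational, with denominator at most $2^{n^2+n+1}$.

We first find a small common denominator for all the $p(E)$. The vector $(N_\varphi)$, indexed by the soft formulae, takes at most $M=(n^D+1)^s$ values. Group the terms of $Z_{\mathbb F}(E,0)$ by this vector. This writes $p(E)$ as an inner product $\mathbf c_E\cdot\boldsymbol\tau$. The vector $\boldsymbol\tau\in\mathbb R^M$ does not depend on $E$. The entries of $\mathbf c_E$ count auxiliary assignments, so they are integers between 0 and $2^{Cn^D}$ for a constant $C$.

Choose $E_1,\dots,E_k$, with $k\le M$, so that the $\mathbf c_{E_i}$ form a basis of the span of all the $\mathbf c_E$. Let $\Delta$ be a nonzero $k\times k$ minor of the matrix they form, so that $|\Delta|\le(M2^{Cn^D})^M$. By Cramer's rule, each $\Delta\mathbf c_E$ is an integer combination of the $\mathbf c_{E_i}$. Hence each $\Delta\,p(E)$ is an integer combination of the $p(E_i)$.

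Let $L(n)$ be $|\Delta|$ times the product of the denominators of the $p(E_i)$. It is a common denominator of all the $p(E)$, and $\ln L(n)=O(n^a)$ for a constant $a$ that depends only on the formulae of $\mathbb F$.

Now fix an integer $r\ge\max(a,1)$, and put $\lambda_i=(1+2^{2^i})/2$ for $i=1,\dots,r$. The Fermat numbers are odd and pairwise coprime, so the $\lambda_i$ are multiplicatively independent.

Let $n\ge2^r$ and $m=\lfloor n/r\rfloor$. For each $j\in\{0,\dots,m-1\}^r$, there is an $E$ in which $j_i$ individuals have $d_x=2^i$ for each $i$, and all other individuals have $d_x=0$. For this $E$ we have $p(E)=1/(1+\lambda^j)$.

Apply Lemma 8 with $K=\mathbb Q$ and $c=1$. The archimedean term is 0, because $0<p(E)<1$. The term for a prime $\ell$ is at most $-\ln|L(n)|_\ell$, and these bounds sum to $\ln L(n)$. So $\ln L(n)\ge\kappa\lfloor n/r\rfloor^{r+1}$ for large $n$, which contradicts $\ln L(n)=O(n^a)$. □

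The binary parent is essential. Suppose all parents are unary, and an MLN defines a CPD $Z_{\mathbb F}(\mathbf X,\mathbf Y)/Z(\mathbf X)$, where $Z(\mathbf X)=\sum_{\mathbf Y}Z_{\mathbb F}(\mathbf X,\mathbf Y)>0$. Up to renaming individuals, there are only polynomially many assignments $\mathbf X$, and they can be listed efficiently. Multiplying $Z_{\mathbb F}(\mathbf X,\mathbf Y)$ by the values of $Z$ on all the other ones gives a counting function proportional to the CPD. So by Theorem 2, side effects on unary parents can always be cancelled.

## 8 Conclusions

With auxiliary PRVs, the ability of an MLN to add a dependent variable is governed by counting and by common denominators. The representable CPDs are those proportional to a counting function. For positive CPDs, quantifiers and hard constraints can replace each other, and either one suffices for every directed model built from RLR.

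Directed models nevertheless keep two representational advantages. They can be smaller than every equivalent MLN by an arbitrarily large power of $n$, and some of their aggregators have no equivalent MLN at all.

Our results concern exact representation. The lower bounds do not rule out smaller approximate models. Theorem 1 introduces additional logical variables, so it need not preserve tractable inference. Two questions remain open: which aggregators are representable when quantifiers and hard constraints are *both* forbidden, and whether some positive aggregator needs both.
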